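# Exact Compactness Criteria for Parameter Spaces with Log-Concave or Log-Convex Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for one weighted Sobolev space to be compactly embedded in another. The domain is any open convex set. The weight in the strong norm must be log-concave or log-convex at unit scale, up to a bounded factor, with the first alternative holding near the boundary. It need not be smooth, radial, or doubling. The weight in the consistency norm is arbitrary. The condition is explicit and covers all orders of differentiation and all exponents $1<p\le\infty$, $1\le q\le\infty$. For this class of weights it replaces the sufficient conditions of Freyberger and Masten (2015) by an exact one.

**JEL classification:** C14, C65

**Keywords:** Compact Embedding, Weighted Sobolev Spaces, Log-Concavity, Sieve Estimation

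## 1 Introduction

Consistency proofs for sieve estimators often rest on a pair of norms. The parameter space is a ball in a strong norm $\|\cdot\|_s$, and it must be compact in a consistency norm $\|\cdot\|_c$. Gallant and Nychka (1987) built such pairs on $\mathbb R^d$ from Sobolev norms with weights $\mu_s$ and $\mu_c$. Theorem 3 of Freyberger and Masten (2015), henceforth FM, extends their result to exponential weights and to four pairs of $L_2$ and sup-norms. Theorem 7 of FM does the same on bounded domains.

These theorems give sufficient conditions. They all require $\mu_c/\mu_s\to0$, and the embedding of an $L_2$ space into a sup-norm space also requires bounds on derivatives of the weights. They do not say which consistency norms a given parameter space actually admits.

We answer this question on convex domains when $\mu_s$ is log-concave or log-convex, in the local sense of assumption A below. We attach to the two weights an explicit number $N$, computed from their sizes on dyadic cubes. The norm of the embedding is comparable to $N$, uniformly over the weights and the domain. The embedding is compact exactly when the contribution of small and distant cubes to $N$ tends to zero. Our examples show that $\mu_c/\mu_s\to0$ is not necessary. For the embedding into a sup-norm space it is not sufficient either, even when $\mu_s$ is smooth and log-concave.

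The main obstacle is that these weights are not doubling. Already for the Gaussian weight, the ratio of the masses of $B(x,1)$ and $B(x,1/2)$ is unbounded. For sufficiency we replace doubling by a maximal inequality for averages along random segments. For necessity we must build functions whose $m$th derivatives are large at many scales at once. We push the unavoidable negative part of each derivative in a direction where the weight does not grow.

Several exact criteria are already known. For the constant strong weight, the admissible target measures were characterized by Adams (1971) for $p<q$, by Kerman and Sawyer (1986) for $p=q$, and by Cascante, Ortega, and Verbitsky (2004) for $q<p$. The three forms of $N$ are modeled on their conditions. Haroske and Triebel (1994) and Haroske and Skrzypczak (2008) treat weights of polynomial type and Muckenhoupt weights, which are doubling at small scales. Björn and Kałamajska (2022, theorem 1.3) characterize first order compact embeddings for $q>p$, for two doubling measures and a totally bounded target set.

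Without doubling, Maz'ya (2011) gives first order criteria in terms of capacities, which must then be estimated. Gurka and Opic (1991) and Brown and Opic (1992) treat first order spaces, with explicit results for weights that are radial or controlled on balls of a prescribed variable radius. Slavíková (2015) characterizes higher order compact embeddings for Gaussian and related product measures, with the same measure on both sides. To our knowledge, no explicit two-weight criterion has been published for general log-concave or log-convex weights. We credit borrowed techniques where we use them.

Section 2 fixes the norms, section 3 states the main results, and section 4 applies them to the four cases of FM. Section 5 concludes. The proofs of the main results are in the appendices.

## 2 Norms for functions

Let $\mathcal D\subseteq\mathbb R^d$ be nonempty, open, and convex. Let $m\ge0$ and $k\ge1$ be integers ($k$ is called $m_0$ in FM). Let $1<p\le\infty$ and $1\le q\le\infty$, with conjugate exponents $p'$ and $q'$. Let $w:\mathcal D\to(0,\infty)$ and $v:\mathcal D\to[0,\infty)$ be Borel functions, extended by zero outside $\mathcal D$. Define

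$$\|f\|_s=\sum_{|\lambda|\le m+k}\|w\nabla^\lambda f\|_p,\qquad \|f\|_c=\sum_{|\lambda|\le m}\|v\nabla^\lambda f\|_q,$$

where $\|\cdot\|_p$ is the Lebesgue norm. The $L_p$ norm with weight $\mu_s$ in FM corresponds to $w=\mu_s^{1/p}$, and their sup-norm corresponds to $w=\mu_s$. The same applies to $v$. If $v$ vanishes, as with trimming weights, $\|\cdot\|_c$ may be only a seminorm.

Let $\mathscr F$ be the space of functions on $\mathcal D$ with $\|f\|_s<\infty$. Derivatives are weak if $p<\infty$ and continuous if $p=\infty$. The embedding is *bounded* if $\|\cdot\|_c\le C\|\cdot\|_s$ on $\mathscr F$. It is *compact* if, in addition, every $\|\cdot\|_s$-bounded sequence has a $\|\cdot\|_c$-Cauchy subsequence.

Let $\mathcal Q$ be the set of dyadic cubes $2^{-j}(z+[0,1)^d)$, with $j\ge0$ and $z\in\mathbb Z^d$, that meet $\mathcal D$. We write $\ell_Q$ for the side of $Q$, and $tQ$ for the concentric *open* cube of side $t\ell_Q$. For a weight $\mu$ and a set $E$, we write $\mu(E)=\int_E\mu$.

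## 3 Functions on convex domains

### 3.1 Weight functions

**Assumption A.** There is a $K\ge1$ with the following property. For each unit cube $U\in\mathcal Q$ there is a function $w_U$ with $K^{-1}w_U\le w\le Kw_U$ on $5U\cap\mathcal D$, such that either

(a) $\log w_U$ is concave on $5U\cap\mathcal D$, or

(b) $5U\subseteq\mathcal D$ and $\log w_U$ is convex on $5U$.

We fix one alternative for each $U$ and call it the *type* of $U$. The assumption holds in the following cases.

1. Every log-concave weight on $\mathcal D$ and every log-convex weight on $\mathbb R^d$, with $K=1$. Examples are $\exp(\delta\|x\|^\kappa)$ for any norm, $\delta\in\mathbb R$, and $\kappa\ge1$. On $(0,1)$, examples are $x^\alpha(1-x)^\beta$ with $\alpha,\beta\ge0$ and $\exp[\delta/(x(1-x))]$ with $\delta<0$.
2. Every weight whose logarithm has uniformly bounded oscillation on the sets $5U\cap\mathcal D$, by taking $w_U$ constant. This includes $(1+x'x)^\delta$ and every positive weight satisfying FM's assumption 3.
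3. Every product of a weight from item 1 with a weight from item 2.

Under assumption A, $w$ is bounded on bounded sets and bounded away from zero on compact subsets of $\mathcal D$. In particular, restrictions of $C_c^\infty(\mathbb R^d)$ functions belong to $\mathscr F$. The embedding therefore cannot be bounded unless

$$\|v\mathbb 1_E\|_q<\infty\quad\text{for every bounded Borel set }E.\tag{1}$$

We assume (1) throughout. It is our only condition on $v$.

### 3.2 Compact embedding and closedness results

For $Q\in\mathcal Q$ put

$$\omega_Q=\|w\mathbb 1_{2Q}\|_p,\qquad \sigma_Q=\ell_Q^k/\omega_Q .$$

When $q<\infty$, let $d\nu=v^q\,dx$. Define $N\in[0,\infty]$ as follows, with all cubes ranging over $\mathcal Q$.

I. If $p<q$ or $p=q=\infty$,
$$N=\sup_R\ \|v\mathbb 1_R\|_q\Big(\sum_{Q\supseteq R}\sigma_Q^{p'}\Big)^{1/p'}.$$

II. If $p=q<\infty$,
$$N=\sup_{R:\,\nu(R)>0}\Big(\frac1{\nu(R)}\sum_{Q\subseteq R}\sigma_Q^{p'}\nu(Q)^{p'}\Big)^{1/p'}.$$

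III. If $q<p$, and $1/\tau=1/q-1/p$,
$$N=\Big\|\Big(\sum_Q\sigma_Q^{p'}\nu(Q)^{p'-1}\mathbb 1_Q\Big)^{1/p'}\Big\|_{L_\tau(\nu)}.$$

Let $I_n=[-n,n)^d$. Define $N_n$ by the same formula as $N$, after replacing $\sigma_Q$ by zero for the finitely many cubes $Q\subseteq I_n$ with $\ell_Q>2^{-n}$.

**Theorem 1 (Compact Embedding).** Let $\mathcal D$ be open and convex, $m\ge0$, $k\ge1$, $1<p\le\infty$, and $1\le q\le\infty$. Suppose assumption A and (1) hold. Then the embedding is compact if and only if $N_n\to0$. When $q<p$, this is equivalent to $N<\infty$.

The condition does not involve $m$. Theorem 1 follows from a quantitative result.

**Theorem 2 (Norm of the Embedding).** Under the assumptions of theorem 1,

$$C^{-1}N\ \le\ \sup_{\|f\|_s\le1}\ \max_{|\lambda|=m}\|v\nabla^\lambda f\|_q\ \le\ \sup_{\|f\|_s\le1}\|f\|_c\ \le\ CN,$$

where $C$ depends only on $d,m,k,p,q$, and $K$.

Thus one constant serves for all log-concave weights on all convex domains. For $p<\infty$, a standard argument shows that the parameter space does not need to be enlarged to its closure.

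**Corollary 1 (Closedness).** Suppose also that $p<\infty$, and let $\Theta=\{f\in\mathscr F:\|f\|_s\le B\}$ with $B>0$. If $N_n\to0$, then $\Theta$ is $\|\cdot\|_c$-compact.

## 4 Applications

We first specialize to the four embeddings of FM's theorem 3, in their notation. Here $\mathscr W$ denotes a weighted Sobolev $L_2$ space and $\mathscr C$ a weighted Sobolev sup-norm space.

**Corollary 2.** Let $\mathcal D=\mathbb R^d$. Let $\mu_s>0$ and $\mu_c\ge0$ be continuous, and let $\mu_s$ satisfy assumption A. Define

$$\mathcal E_2(x)=\Big(\int_0^1\frac{r^{2k-1}\,dr}{\mu_s(B(x,r))}\Big)^{1/2},\qquad \mathcal E_\infty(x)=\int_0^1\frac{r^{k-1}\,dr}{\sup_{B(x,r)}\mu_s}.$$

Let $m\ge0$ and $k\ge1$, with $k>d/2$ in case (1). Then each embedding in table 1 is compact if and only if the stated condition holds.

| | Embedding | Condition |
|---|---|---|
| (1) | $\mathscr W_{m+k,2,\mu_s}\hookrightarrow\mathscr C_{m,\infty,\mu_c^{1/2}}$ | $\mu_c\mathcal E_2^2\to0$ at infinity |
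| (2) | $\mathscr W_{m+k,2,\mu_s}\hookrightarrow\mathscr W_{m,2,\mu_c}$ | $\dfrac1{\mu_c(R)}\displaystyle\sum_{Q\subseteq R}\frac{\ell_Q^{2k}\mu_c(Q)^2}{\mu_s(2Q)}\to0$ as $\operatorname{dist}(0,R)\to\infty$, with $0/0=0$ |
| (3) | $\mathscr C_{m+k,\infty,\mu_s}\hookrightarrow\mathscr C_{m,\infty,\mu_c}$ | $\mu_c\mathcal E_\infty\to0$ at infinity |
| (4) | $\mathscr C_{m+k,\infty,\mu_s}\hookrightarrow\mathscr W_{m,2,\mu_c}$ | $\int\mu_c\mathcal E_\infty^2<\infty$ |

Table 1

**Example 4.1 (The ratio may diverge).** Let $\mu_s(x)=\exp(\delta\|x\|^\kappa)$ for any norm, $\delta\ne0$, and $\kappa>1$. For large $|x|$ put $\varrho=|x|^{1-\kappa}$. On $B(x,1)$, $\log\mu_s$ has Lipschitz constant at most $C/\varrho$. It increases at rate at least $c/\varrho$ in one of the two radial directions. Hence $\mu_s(B(x,r))\asymp\mu_s(x)r^d$ for $r\le\varrho$, and $\mu_s(B(x,r))\ge c\mu_s(x)\varrho^de^{cr/\varrho}$ for $\varrho\le r\le1$.

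For $k>d/2$ this gives $\mathcal E_2^2\asymp\varrho^{2k-d}/\mu_s$. So embedding (1) is compact exactly when

$$\mu_c(x)/\mu_s(x)=o\big(|x|^{(\kappa-1)(2k-d)}\big).$$

In this example the slope of $\log\mu_s$ at $x$ determines the answer. The next one shows why the general criterion must look at neighborhoods.

**Example 4.2 (A vanishing ratio is not enough).** Let $\zeta$ be smooth and convex, with $\zeta(t)=0$ for $t\le0$ and $\zeta(t)\ge t-1$. On $\mathbb R^3$ put

$$V(x)=\sum_{j\ge1}\sum_{\pm}\zeta\big(\pm j^{3/2}x_2+2jx_1-j^2-x_3\big),\qquad \mu_s=e^{-V},\qquad \mu_c=(1+x'x)^{-1/16}\mu_s .$$

The sum is locally finite. So $\mu_s$ is smooth, positive, and log-concave, and FM's assumptions 1, 2, 4, and 6 hold.

At $z_n=(n,0,n^2)$ the arguments of $\zeta$ equal $-(n-j)^2$, so $V$ and all its derivatives vanish there. On $B(z_n,1)$ we have $V(y)\ge\max\{0,\,n^{3/2}|y_2|-3n-1\}$, and hence $\mu_s(B(z_n,1))\le Cn^{-1/2}$. Thus $\mu_c(z_n)\mathcal E_2(z_n)^2\ge cn^{1/4}$, and embedding (1) is not compact for any $m\ge0$ and $k\ge2$. The additional hypothesis in FM's case (1), their assumption 3 or 5, therefore cannot simply be deleted.

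## 5 Conclusion

For strong weights satisfying assumption A on a convex domain, theorem 1 identifies every weight $v$ for which the embedding is compact. We have not treated $p=1$, nonconvex domains, or weights that blow up at a finite boundary point. FM's sufficient conditions also allow smooth weights that violate assumption A, and we make no claim about those weights.

## References

Adams, D. R. (1971): "Traces of potentials arising from translation invariant operators," *Ann. Scuola Norm. Sup. Pisa*, 25, 203–217.

Adams, D. R. and L. I. Hedberg (1996): *Function spaces and potential theory*, Springer.

Arcozzi, N., R. Rochberg, and E. Sawyer (2002): "Carleson measures for analytic Besov spaces," *Rev. Mat. Iberoamericana*, 18, 443–510.

Björn, J. and A. Kałamajska (2022): "Poincaré inequalities and compact embeddings from Sobolev type spaces into weighted $L^q$ spaces on metric spaces," *J. Funct. Anal.*, 282; arXiv:2011.11547.

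Bogovskii, M. E. (1979): "Solution of the first boundary value problem for the equation of continuity of an incompressible medium," *Soviet Math. Dokl.*, 20, 1094–1098.

Brown, R. and B. Opic (1992): "Embeddings of weighted Sobolev spaces into spaces of continuous functions," *Proc. Roy. Soc. London A*, 439, 279–296.

Cascante, C., J. M. Ortega, and I. E. Verbitsky (2004): "Nonlinear potentials and two weight trace inequalities for general dyadic and radial kernels," *Indiana Univ. Math. J.*, 53, 845–882.

Cheeger, J. and T. H. Colding (1996): "Lower bounds on Ricci curvature and the almost rigidity of warped products," *Ann. of Math.*, 144, 189–237.

Freyberger, J. and M. A. Masten (2015): "Compactness of infinite dimensional parameter spaces," cemmap working paper CWP01/16.

Gallant, A. R. and D. W. Nychka (1987): "Semi-nonparametric maximum likelihood estimation," *Econometrica*, 55, 363–390.

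Gurka, P. and B. Opic (1991): "Continuous and compact imbeddings of weighted Sobolev spaces III," *Czechoslovak Math. J.*, 41, 317–341.

Haroske, D. and L. Skrzypczak (2008): "Entropy and approximation numbers of embeddings of function spaces with Muckenhoupt weights, I," *Rev. Mat. Complut.*, 21, 135–177.

Haroske, D. and H. Triebel (1994): "Entropy numbers in weighted function spaces and eigenvalue distributions of some degenerate pseudodifferential operators I," *Math. Nachr.*, 167, 131–156.

Kerman, R. and E. Sawyer (1986): "The trace inequality and eigenvalue estimates for Schrödinger operators," *Ann. Inst. Fourier*, 36, 207–228.

Lerner, A. K. and F. Nazarov (2019): "Intuitive dyadic calculus: the basics," *Expo. Math.*, 37, 225–265.

Maz'ya, V. (2011): *Sobolev spaces*, Springer, 2nd ed.

Meyers, N. G. and J. Serrin (1964): "H = W," *Proc. Nat. Acad. Sci. USA*, 51, 1055–1056.

Prékopa, A. (1973): "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 34, 335–343.

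Slavíková, L. (2015): "Compactness of higher-order Sobolev embeddings," *Publ. Mat.*, 59, 373–448.

## A Some definitions and dyadic lemmas

Constants $c,C>0$ depend only on $d,m,k,p,q,K$, unless a subscript shows further dependence. We write $Q_j(x)$ for the dyadic cube of side $2^{-j}$ containing $x$. A family of sets is *nested* if any two members are disjoint or one contains the other. We use three standard results.

- The Hardy–Littlewood maximal operator $M$ is bounded on $L_r$ for $1<r\le\infty$. For any measure, so is the maximal operator of averages over a countable nested family, with a bound depending only on $r$.
- The cubes $3Q$, with $Q$ dyadic, can be split into $3^d$ nested families (the three lattice theorem; Lerner and Nazarov 2019).
- Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa 1973).

For a nonnegative sequence $a=(a_Q)$ and a Borel function $g:\mathcal D\to[0,\infty]$, define on $\mathcal D$

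$$Ta=\sum_{Q\in\mathcal Q}a_Q\sigma_Q\mathbb 1_Q,\qquad J_kg=\sum_{Q\in\mathcal Q}\ell_Q^k\Big(\inf_{2Q\cap\mathcal D}g\Big)\mathbb 1_Q .$$

Let $\|T\|=\sup\{\|vTa\|_q:\|a\|_{\ell_p}\le1\}$. Note that $J_kg_1+J_kg_2\le J_k(g_1+g_2)$.

The first lemma is known; see Arcozzi, Rochberg, and Sawyer (2002) and Cascante et al. (2004). We include a proof that covers the endpoint exponents.

**Lemma 1.** For arbitrary numbers $\sigma_Q\ge0$, we have $cN\le\|T\|\le CN$.

*Proof.* In case I, sequences supported on the cubes containing $R$ give $N\le\|T\|$. If $q=\infty$, then $N=\|v(\sum_Q\sigma_Q^{p'}\mathbb 1_Q)^{1/p'}\|_\infty$, and Hölder's inequality gives the converse.

Let $q<\infty$ and discard the cubes with $\nu(Q)=0$. Write $\langle h\rangle_Q$ for $\nu$-averages, $M_\nu$ for their maximal operator, and $\gamma_Q=(\sigma_Q\nu(Q))^{p'}$. By duality,

$$\|T\|^{p'}=\sup\Big\{\sum_Q\gamma_Q\langle h\rangle_Q^{p'}:\ h\ge0,\ \|h\|_{L_{q'}(\nu)}\le1\Big\}.$$

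*Suppose $p\le q$.* In case II, the choice $h=\mathbb 1_R$ gives $N\le\|T\|$. For the upper bounds we claim that

$$\sum_{Q\subseteq R}\gamma_Q\le CN^{p'}\nu(R)^{p'/q'}.\tag{2}$$

In case II this is the definition of $N$. In case I the left side equals $\int_R\sum_{Q:\,x\in Q\subseteq R}\sigma_Q^{p'}\nu(Q)^{p'-1}\,d\nu(x)$. For fixed $x$, the cubes with $2^{-i-1}<\nu(Q)/\nu(R)\le2^{-i}$ satisfy $\sum\sigma_Q^{p'}\le N^{p'}(2^{-i-1}\nu(R))^{-p'/q}$. Since $p'-1-p'/q>0$, summing over $i\ge0$ gives (2).

Apply (2) to the maximal cubes with $\langle h\rangle_R>2^i$, for $i\in\mathbb Z$. Since $p'/q'\ge1$,

$$\sum_Q\gamma_Q\langle h\rangle_Q^{p'}\le CN^{p'}\sum_i\big(2^{iq'}\nu\{M_\nu h>2^i\}\big)^{p'/q'}\le CN^{p'}\|h\|_{L_{q'}(\nu)}^{p'}.$$

*Suppose $q<p$.* Put $W=\sum_Q\gamma_Q\nu(Q)^{-1}\mathbb 1_Q$ and $\beta=\tau/p'$. Then $N^{p'}=\|W\|_{L_\beta(\nu)}$ and $\beta'=q'/p'>1$. The upper bound follows from $\sum\gamma_Q\langle h\rangle_Q^{p'}\le\int W(M_\nu h)^{p'}d\nu$ and Hölder's inequality. The lower bound follows because, for $\varphi\ge0$,

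$$\int W\varphi\,d\nu=\sum_Q\gamma_Q\langle\varphi\rangle_Q\le\sum_Q\gamma_Q\big\langle(M_\nu\varphi)^{1/p'}\big\rangle_Q^{p'}\le C\|T\|^{p'}\|\varphi\|_{L_{\beta'}(\nu)}.\qquad\square$$

The next lemma passes from a function to an $\ell_p$ sequence. In the unweighted theory this role is played by results of Wolff and Netrusov; see Adams and Hedberg (1996, chapter 4).

**Lemma 2.** If $\|wg\|_p<\infty$, there is an $a$ with $J_kg\le Ta$ and $\|a\|_{\ell_p}\le C\|wg\|_p$.

*Proof.* For $i\in\mathbb Z$ let $\Omega_i=\{g>2^i\}$. Let $\mathcal W_i$ consist of the maximal $Q\in\mathcal Q$ with $2Q\cap\mathcal D\subseteq\Omega_i$. If $Q\in\mathcal W_i$ and $y\in\frac32Q$, then

$$\ell_Q/4\le\min\{1,\operatorname{dist}_\infty(y,\mathcal D\setminus\Omega_i)\}\le4\ell_Q,$$

where the upper bound uses maximality. So the cubes $\frac32Q$, $Q\in\mathcal W_i$, have overlap at most $C$.

For $R\in\mathcal Q$, let $b_R$ be the sum of $2^i$ over those $i$ for which the parent of $R$ lies in $\mathcal W_i$. A child $R$ of $Q$ satisfies $2R\subseteq\frac32Q$. Hence $\sum_Rb_R\mathbb 1_{2R}\le C\sum_i2^i\mathbb 1_{\Omega_i}\le Cg$ on $\mathcal D$, which gives $\|(b_R\omega_R)\|_{\ell_p}\le C\|wg\|_p$.

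Since $t\le\sum_{2^i<t}2^i$ for all $t\ge0$,

$$J_kg\le\sum_i2^i\sum_{Q:\,2Q\cap\mathcal D\subseteq\Omega_i}\ell_Q^k\mathbb 1_Q\le2\sum_i2^i\sum_{Q\in\mathcal W_i}\ell_Q^k\mathbb 1_Q=2^{k+1}\sum_Rb_R\ell_R^k\mathbb 1_R$$

on $\mathcal D$. Take $a_R=2^{k+1}b_R\omega_R$. $\square$

## B Pointwise and norm inequality lemmas

We begin with elementary facts about log-concave weights. Part 3 is a segment inequality in the sense of Cheeger and Colding (1996).

**Lemma 3.** Let $\mu>0$ be log-concave on a bounded open convex set $P$. Let $S_P=\sup_P\mu$, and let $\pi$ be the probability measure on $P$ proportional to $\mu$. For $0<t<1$:

1. $\mu(y+t(P-y))\ge t^d(\mu(y)/S_P)^{1-t}\mu(P)$ for all $y\in P$.
2. $S_P^{1-t}\int_P\mu^t\le t^{-d}\mu(P)$.
3. If $Y,Y'$ are independent with law $\pi$, the law of $(1-t)Y+tY'$ is at most $4^d\pi$.

*Proof.* Log-concavity and a change of variables give

$$\mu(P)\ge\mu(y+t(P-y))\ge t^d\mu(y)^{1-t}\int_P\mu^t.$$

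Part 1 follows from $\mu^t\ge S_P^{t-1}\mu$. Part 2 follows by taking the supremum over $y$.

For part 3, assume $t\le1/2$ by symmetry and set $\mu=0$ off $P$. The density at $z$ is $(1-t)^{-d}\mu(P)^{-2}\int\mu(y)\mu(y')\,dy'$, where $y=(z-ty')/(1-t)$. Since $\mu(y)^{1-t}\mu(y')^t\le\mu(z)$, we have $\mu(y)\mu(y')\le\mu(z)S_P^t\mu(y')^{1-t}$. By part 2 the density is at most $(1-t)^{-2d}\mu(z)/\mu(P)$. $\square$

For $u\in C^k(\mathcal D)$, write $G_ku=\sum_{|\lambda|\le k}|\nabla^\lambda u|$.

**Lemma 4.** Let $w$ be log-concave on $\mathcal D$. Let $u\in C^k(\mathcal D)$ satisfy $\|wG_ku\|_p<\infty$. Then there is a $g$ with $|u|\le J_kg$ on $\mathcal D$ and $\|wg\|_p\le C\|wG_ku\|_p$.

*Proof.* If $p=\infty$, we read the norms in this proof as pointwise suprema. This is harmless because $wG_ku$ is continuous.

1. **Average along segments.** For $Q\in\mathcal Q$ define a probability measure $\pi_Q$ on $3Q\cap\mathcal D$. If $p<\infty$, it is proportional to $\mu=w^p$. If $p=\infty$, it is a point mass at a point where $w\ge\frac12\sup_{3Q}w$.

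   If $\ell_Q<1$, let $\hat Q$ be the parent of $Q$. Let $\eta_Q$ be the law of a uniform point on the segment between independent points with laws $\pi_Q$ and $\pi_{\hat Q}$. If $\ell_Q=1$, put $\hat Q=Q$ and $\eta_Q=\pi_Q$. In both cases $\eta_Q$ is carried by $3\hat Q\cap\mathcal D$.

   By continuity, $\int u\,d\pi_{Q_j(x)}\to u(x)$. Telescoping and integrating $\nabla u$ along the segments gives

$$|u(x)|\le C\sum_{j\ge0}2^{-j}\int G_1u\,d\eta_{Q_j(x)}.\tag{3}$$

2. **Prove a maximal inequality.** For Borel $h\ge0$ and $y\in\mathcal D$, put $\mathcal Mh(y)=\sup\{\int h\,d\eta_Q:y\in2Q\}$. We claim that

$$\|w\mathcal Mh\|_p\le C\|wh\|_p.\tag{4}$$

   Let $p=\infty$ and $y\in2Q\cap\mathcal D$. Then $w\ge w(y)/2$ at both ends of the segment carrying $\eta_Q$, and hence along it. This gives (4).

   Let $p<\infty$, $y\in2Q\cap\mathcal D$, and $P=3\hat Q\cap\mathcal D$. Then $y+\frac1{12}(P-y)\subseteq3Q$, and $\pi_Q\le(\mu(P)/\mu(3Q))\pi_{\hat Q}$. Parts 3 and 1 of lemma 3 give

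   $$\eta_Q\le4^d\frac{\mu(P)}{\mu(3Q)}\,\pi_{\hat Q}\le C\Big(\frac{S_P}{\mu(y)}\Big)^{11/12}\pi_{\hat Q}.$$

   Put $r=\min\{p,23/22\}>1$, $\theta=11r/12<1$, and $H=h^{p/r}$. Write $\langle H\rangle_P$ for the $\mu$-average. By Jensen's inequality,

   $$\Big(\int h\,d\eta_Q\Big)^p\le\Big(\int H\,d\eta_Q\Big)^r\le C\Big(\frac{S_P}{\mu(y)}\Big)^\theta\langle H\rangle_P^r .$$

   By the three lattice theorem it suffices to let $P$ range over one nested family. Let $\mathcal P_i$ consist of its maximal members with $\langle H\rangle_P>2^i$. Since $S_P$ increases with $P$,

   $$\sup_{P\ni y}\Big(\frac{S_P}{\mu(y)}\Big)^\theta\langle H\rangle_P^r\le\sum_{i\in\mathbb Z}2^{(i+1)r}\sum_{P\in\mathcal P_i}\Big(\frac{S_P}{\mu(y)}\Big)^\theta\mathbb 1_P(y).$$

   By part 2 of lemma 3 with $t=1-\theta$, the $\mu$-integral of the right side is at most $C\sum_i2^{ir}\mu(\bigcup\mathcal P_i)$. The maximal theorem for nested families bounds this by $C\int H^r\mu=C\|wh\|_p^p$. This proves (4).

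3. **Induct on $k$.** For $k=1$, (3) and (4) show that $g=C\mathcal M(G_1u)$ works. Let $k\ge2$. Apply the induction hypothesis to $u$ and its first derivatives, and add. This gives an $h$ with $G_1u\le J_{k-1}h$ and $\|wh\|_p\le C\|wG_ku\|_p$.

   Let $z\in3\hat Q_j(x)\cap\mathcal D$, so that $|z-x|_\infty\le2^{2-j}$. For $i\le j-5$ we have $2Q_{i+2}(x)\subseteq2Q_i(z)$. For $i>j-5$ we bound the infimum of $h$ over $2Q_i(z)\cap\mathcal D$ by $h(z)$. Therefore

   $$J_{k-1}h(z)\le C2^{-j(k-1)}h(z)+\sum_{0\le i\le j-5}2^{-i(k-1)}\inf_{2Q_{i+2}(x)\cap\mathcal D}h .$$

   Insert this into (3). Each $\eta_Q$ has mass one, so summing the second term over $j$ first gives $|u|\le CJ_k(\mathcal Mh)+CJ_kh$. Take $g=C(\mathcal Mh+h)$. $\square$

Next we describe log-convex weights.

**Lemma 5.** Let $U$ have type (b), and put $V=\log w_U$. For $x\in U$, let $\rho(x)$ be the largest $r\le1$ such that $V\le V(x)+1$ on $\overline B(x,r)$. Then $\inf_U\rho>0$, and:

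1. $cw(x)\le w\le Cw(x)$ on $\overline B(x,\rho(x))$.
2. If $y\in U$ and $|y-x|\le\rho(x)/2$, then $\rho(y)\ge\rho(x)/4$.
3. There is a unit vector $e$ such that $w(y)\ge cw(x)\exp\big(|y-x|/(2\rho(x))\big)$ on the cone
$$\Gamma_x=\{y:|y-x|\le1,\ (y-x)\cdot e\ge|y-x|/2\}.$$

*Proof.* The infimum is positive because $V$ is Lipschitz on compact subsets of $5U$. Write $\rho=\rho(x)$. Convexity along the line through $x$ and $y$ gives

$$V(y)\ge V(x)-|y-x|/\rho\qquad(y\in5U).\tag{5}$$

This and the definition of $\rho$ prove part 1. In part 2 we have $V\le V(y)+2$ on $\overline B(y,\rho/2)$. By convexity, $V\le V(y)+1$ on $\overline B(y,\rho/4)$.

In part 3, (5) handles all $y$ with $|y-x|\le2\rho$, for any $e$. So assume $\rho<1$. Then $V$ attains its maximum over $\overline B(x,\rho)$, equal to $V(x)+1$, at some point $x+\rho e$. A subgradient there is an outer normal to the ball, so it equals $\xi e$ with $\xi\ge0$. Comparing with $V(x)$ gives $\xi\ge1/\rho$. For $y\in\Gamma_x$ with $|y-x|>2\rho$, it follows that $V(y)\ge V(x)+(y-x)\cdot e/\rho$. $\square$

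**Lemma 6.** The conclusion of lemma 4 holds under assumption A.

*Proof.* For each unit cube $U$ we find a $g_U$, vanishing outside $5U$, such that

$$|u|\le J_kg_U\ \text{ on }U\cap\mathcal D,\qquad \|wg_U\|_p\le C\|H\|_p,\qquad\text{where }H=w\mathbb 1_{5U}G_ku.$$

Then $g=\sup_Ug_U$ works. For type (a), apply lemma 4 to $w_U$ on $5U\cap\mathcal D$.

For type (b), fix $x\in U$ and write $\rho=\rho(x)$. Let $\chi$ be smooth with $\chi(0)=1$ and $\chi(t)=0$ for $t\ge1$. For each unit vector $\vartheta$, Taylor's formula for $t\mapsto\chi(t)u(x+t\vartheta)$ gives

$$|u(x)|\le C\int_0^1t^{k-1}G_ku(x+t\vartheta)\,dt.$$

Average over the directions of $\Gamma_x$ and use part 3 of lemma 5. This gives

$$w(x)|u(x)|\le C\sum_{j\ge0}2^{-jk}\exp\big(-2^{-j}/(4\rho)\big)H_j,$$

where $H_j$ is the Lebesgue average of $H$ over $B(x,2^{-j})$. For every $i\ge j$ we have $H_j\le C\inf_{2Q_i(x)}MH$.

Let $j_0$ be the least integer with $2\sqrt d\,2^{-j_0}\le\rho$. The coefficients with $j<j_0$ sum to at most $C2^{-j_0k}$. Hence

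$$w(x)|u(x)|\le C\sum_{j\ge j_0}2^{-jk}\inf_{2Q_j(x)}MH.$$

For $j\ge j_0$, part 1 of lemma 5 gives $w\le Cw(x)$ on $2Q_j(x)$. So we may take $g_U=C\mathbb 1_{5U}MH/w$. $\square$

**Lemma 7.** Under assumption A, every $\|\cdot\|_s$-bounded sequence has a subsequence along which $w\nabla^\lambda f_i$ is Cauchy in $L_p(E)$, for every bounded $E$ and every $|\lambda|<m+k$.

*Proof.* By diagonalization it suffices to treat one unit cube $U$ and one derivative $u=\nabla^\lambda f$. For type (b), $w$ is bounded above and away from zero on $2U$. The Rellich or Arzelà–Ascoli theorem then applies.

For type (a), form the measures $\pi_Q$ from $w_U$. For $Q\subseteq U$,

$$\Big\|w\mathbb 1_{3Q}\Big(u-\int u\,d\pi_Q\Big)\Big\|_p\le C\ell_Q\|w\mathbb 1_{3Q}\nabla u\|_p .$$

For $p<\infty$ and smooth $u$, this follows from Jensen's inequality and part 3 of lemma 3. It extends to all $u$ by density. Indeed, the proof of Meyers and Serrin (1964) applies unchanged, because $w$ and $1/w$ are locally bounded in $\mathcal D$. For $p=\infty$ it holds because $w_U\ge w_U(y)/2$ on the segment from any $y\in3Q\cap\mathcal D$ to the atom of $\pi_Q$.

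Combine these inequalities over the cubes $Q\subseteq U$ of side $2^{-j}$. The map $f\mapsto w\mathbb 1_U\nabla^\lambda f$ is then within $C2^{-j}$ of a bounded operator of finite rank. So it is compact. $\square$

## C Proofs of the embedding theorems

*Proof of theorem 2.* By lemma 1 we may replace $N$ by $\|T\|$.

1. **The upper bound.** For $f\in\mathscr F\cap C^{m+k}(\mathcal D)$ and $|\lambda|\le m$, apply lemmas 6 and 2 to $u=\nabla^\lambda f$. This gives $\|f\|_c\le C\|T\|\,\|f\|_s$. For $p<\infty$ the bound extends to $\mathscr F$ by density and almost everywhere convergence.

2. **Reduce the lower bound to finitely many cubes.** Let $\Lambda$ be the first supremum in the theorem, and assume it is finite. Fix $n$. Let $t_n$ be the supremum of $\|v\mathbb 1_{I_n}Ta\|_q$ over all $a$ with $\|a\|_{\ell_p}\le1$ that are supported on cubes of side at least $2^{-n}$. Only finitely many cubes matter, so $t_n<\infty$ by (1). Also $t_n\uparrow\|T\|$. We will show that $t_n\le C\Lambda$.

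   Take such an $a$ with finite support. Put $b_Q=a_Q/\omega_Q$, so that $Ta=\sum b_Q\ell_Q^k\mathbb 1_Q$. Round each nonzero $b_Q$ up to a power of two. This increases $Ta$ and leaves $\|a\|_{\ell_p}\le2$.

   We will use a consequence of Hölder's inequality. Suppose a relation $\sim$ links each $Q$ to at most $n_1$ cubes $P$, and each $P$ to at most $n_2$ cubes $Q$. Then

$$\Big\|\Big(\sum_{Q\sim P}a_Q\Big)_P\Big\|_{\ell_p}\le n_1^{1/p}n_2^{1/p'}\|a\|_{\ell_p}.\tag{6}$$

   Finally, fix smooth functions $\psi_Q$, all rescaled from one function, with $\mathbb 1_Q\le\psi_Q\le1$ and compact support in $\frac54Q$.

3. **Separate small cubes from large ones.** Let $L$ be the least power of two with $L\ge16\sqrt d$. Let $A\ge4$ be a power of two, to be chosen in step 9. Define $\rho$ by lemma 5 on unit cubes of type (b), and put $\rho=1$ on those of type (a). Call $Q\in\mathcal Q$ *small* if $LA\ell_Q\le\inf_Q\rho$, and *large* otherwise.

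   Subcubes of small cubes are small. The maximal small cubes are disjoint and cover $\mathcal D$, and each unit cube contains finitely many of them. If $R$ is one of them, its parent contains a point $y$ with $\rho(y)<2LA\ell_R$. Part 2 of lemma 5, which is trivial for type (a), then gives

$$LA\ell_R\le\rho\le8LA\ell_R\quad\text{on }R.\tag{7}$$

   By (7) and the same part, two maximal small cubes in one unit cube whose doubles meet have sides within a factor 32. Distinct unit cubes whose coordinates agree modulo 2 have disjoint doubles. So the maximal small cubes can be split into $C$ classes, in each of which the doubles are disjoint.

4. **Bound the large cubes.** The function $h=\sum_{Q\text{ large}}b_Q\ell_Q^k\mathbb 1_Q$ has a constant value $h_R$ on each maximal small cube $R$. We claim that

$$\|(h_R\ell_R^{-k}\omega_R)_R\|_{\ell_p}\le C_A.\tag{8}$$

   In a unit cube of type (a), $\ell_R\ge c/A$, and $\omega_R\le\omega_Q$ whenever $R\subseteq Q$. Hence $h_R\ell_R^{-k}\omega_R\le C_A\sum_{Q\supseteq R}a_Q$, and (6) applies with $n_1,n_2\le C_A$.

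   For type (b), put $g=\sup_Qb_Q\mathbb 1_{2Q}$, so that $\|wg\|_p\le2$. If $x\in Q$, then $g\ge b_Q$ on $\{y\in\Gamma_x:\ell_Q/4\le|y-x|<\ell_Q/2\}$, a set of measure $c\ell_Q^d$. Part 3 of lemma 5 gives

   $$b_Qw(x)\le C\exp\big(-\ell_Q/(8\rho(x))\big)M(wg)(x).$$

   Summing over $Q\ni x$ gives $wh\le C\rho^kM(wg)$. By (7) and part 1 of lemma 5, $h_R\ell_R^{-k}\omega_R\le C_A\|\mathbb 1_RM(wg)\|_p$. The cubes $R$ are disjoint, so (8) follows.

   Now take one class from step 3. With $x_R$ the center of $R$, let

   $$f(y)=\sum_Rh_R\psi_R(y)\frac{(y_1-x_{R,1})^m}{m!},$$

   where the sum is over that class. Then $\partial_1^mf=h_R$ on each $R$ in the class, and $\|f\|_s\le C_A$ by (8). Summing over the classes gives $\|vh\|_q\le C_A\Lambda$.

5. **Find a direction in which the weight does not grow.** Let $Q$ be small, with side $\ell$, and let $U$ be the unit cube containing it. We claim that there is a unit vector $e$ such that the set

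   $$Z_Q=B(x_Q,LA\ell)\cap\bigcup_{z\cdot e>0}\big(\tfrac74Q+z\big)$$

   satisfies

$$\|w\mathbb 1_{Z_Q}\|_p\le CA^{d/p}\omega_Q.\tag{9}$$

   For type (b) any $e$ works, by part 1 of lemma 5.

   For type (a), extend $w_U$ by zero and put $\phi(z)=\|w_U\mathbb 1_{2Q+z}\|_p$. This function is log-concave, by Prékopa's theorem if $p<\infty$ and directly if $p=\infty$. The convex set $\{\phi>\phi(0)\}$ omits the origin. Hence there is an $e$ with $\phi(z)\le\phi(0)\le K\omega_Q$ whenever $z\cdot e>0$. The set $Z_Q\subseteq5U$ is covered by $CA^d$ open cubes of side $\ell/4$ centered in $Z_Q$. Each of them lies in some $2Q+z$ with $z\cdot e>0$. This proves (9).

6. **Write each bump as an $m$th derivative plus a small error.** We dilate the bump along a cone, as in the construction of Bogovskii (1979). In this step, move the origin to $x_Q-2\sqrt d\,\ell e$. Every $y\in\frac54Q$ then satisfies $y\cdot e>\sqrt d\,\ell$ and $|y|\le3\sqrt d\,\ell$. Put

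   $$F_Q=\{ty:y\in\tfrac54Q,\ 1\le t\le A\},\qquad F_Q^*=\{Ay:y\in\tfrac54Q\}.$$

   Writing $ty=y+(t-1)y$ shows that $Q\subseteq F_Q\subseteq B(x_Q,3\sqrt dA\ell)$. It also shows that

$$Z_Q\text{ contains all points within }\ell/4\text{ of }F_Q\text{ or within }(A-1)\sqrt d\,\ell\text{ of }F_Q^*.\tag{10}$$

   For a function $\varphi$ let $\varphi^t(y)=t^{-d}\varphi(y/t)$. Pairing with test functions and differentiating in $t$ gives

   $$\partial_t^j\psi_Q^t=(-1)^j\sum_{|\alpha|=j}\frac{j!}{\alpha!}\nabla^\alpha\big[(y^\alpha\psi_Q)^t\big].$$

   In particular, $|\partial_t^j\psi_Q^t|\le Ct^{-d-j}$ for $j\le m$. For $m\ge1$, Taylor's formula about $t=A$, evaluated at $t=1$, gives

$$\psi_Q=\sum_{|\alpha|=m}\nabla^\alpha\Phi_{Q,\alpha}+E_Q,\tag{11}$$

   where

   $$\Phi_{Q,\alpha}=\frac m{\alpha!}\int_1^A(t-1)^{m-1}(y^\alpha\psi_Q)^t\,dt,\qquad E_Q=\sum_{j<m}\frac{(1-A)^j}{j!}\,\partial_t^j\psi_Q^t\Big|_{t=A}.$$

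   For $m=0$ take $\Phi_{Q,0}=\psi_Q$ and $E_Q=0$. In both cases, for $|\lambda|\le m+k$,

$$|\nabla^\lambda\Phi_{Q,\alpha}|\le C_A\ell^{m-|\lambda|}\mathbb 1_{F_Q},\qquad|E_Q|\le CA^{-d}\mathbb 1_{F_Q^*}.\tag{12}$$

7. **Remove overlaps between distant scales.** Let $0<\varepsilon\le1/(8LA)$. Say that a small cube $Q'$ is *shadowed* by a small cube $Q$ if

   $$b_{Q'}=b_Q>0,\qquad\ell_{Q'}\le\varepsilon\ell_Q,\qquad F_{Q'}\cap F_Q\ne\emptyset.$$

   In that case $Q'$ lies within $\ell_Q/8$ of $F_Q$. If $Q$ shadows some cube, write $Q\sim P$ for the cubes $P\in\mathcal Q$ of side $\ell_Q/L$ that contain a point within $\ell_Q/8$ of $F_Q$. These cubes have side at least $2^{-n}$. By (10), $2P\subseteq Z_Q$, so $\omega_P\le C_A\omega_Q$. On $\mathcal D$,

   $$\sum_{Q'\text{ shadowed by }Q}\ell_{Q'}^k\mathbb 1_{Q'}\le2(\varepsilon\ell_Q)^k\sum_{P:\,Q\sim P}\mathbb 1_P .$$

   Hence the shadowed cubes contribute at most $Ta'$ to $Ta$, where $a'_P=C_A\varepsilon^k\sum_{Q\sim P}a_Q$. By (6), $\|a'\|_{\ell_p}\le C_A\varepsilon^k$.

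8. **Test on the remaining cubes.** Let $\mathcal S$ consist of the small cubes with $b_Q>0$ that are not shadowed. Put $f_\alpha=\sum_{Q\in\mathcal S}b_Q\ell_Q^k\Phi_{Q,\alpha}$.

   Consider the cubes of $\mathcal S$ with a given value of $b_Q$ whose sets $F_Q$ contain a given point. Their sides are within a factor $1/\varepsilon$, so there are at most $C_{A,\varepsilon}$ of them. The values $b_Q$ are powers of two, so

   $$\sum_{\mathcal S}b_Q\mathbb 1_{F_Q}\le C_{A,\varepsilon}\sup_{\mathcal S}b_Q\mathbb 1_{F_Q}.$$

   By (12), (10), and (9), it follows that $\|f_\alpha\|_s\le C_{A,\varepsilon}$.

   For the errors, write $Q\approx P$ if $Q\in\mathcal S$ and $P\in\mathcal Q$ has side $A\ell_Q/4$ and meets $F_Q^*$. This side lies between $2^{-n}$ and $1$. By (10), $2P\subseteq Z_Q$, so $\omega_P\le CA^{d/p}\omega_Q$. Hence $\sum_{\mathcal S}b_Q\ell_Q^k|E_Q|\le Ta''$ on $\mathcal D$, where

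   $$a''_P=CA^{-k-d/p'}\sum_{Q\approx P}a_Q .$$

   Here (6) applies with $n_1\le C$ and $n_2\le CA^d$. So $\|a''\|_{\ell_p}\le CA^{-k}$, with $C$ independent of $A$. By (11),

   $$\sum_{\mathcal S}b_Q\ell_Q^k\mathbb 1_Q\le\sum_{|\alpha|=m}|\nabla^\alpha f_\alpha|+Ta''.$$

9. **Absorb the errors.** Combine steps 4, 7, and 8, and take the supremum over $a$. This gives

   $$t_n\le C_{A,\varepsilon}\Lambda+(CA^{-k}+C_A\varepsilon^k)\,t_n .$$

   Choose $A$ so that $CA^{-k}\le1/4$, and then $\varepsilon$ so that $C_A\varepsilon^k\le1/4$. Since $t_n<\infty$, we obtain $t_n\le C\Lambda$. $\square$

*Proof of theorem 1.*

1. **Express the two tails as embedding norms.** Let $T_n'$ be the part of $T$ with $\ell_Q\le2^{-n}$. Let $T_n''$ be the part with $Q\cap I_n=\emptyset$. By lemma 1, $N_n\asymp\|T_n'\|+\|T_n''\|$. Put

   $$[f]_n=\sum_{|\lambda|\le m+k}2^{n(m+k-|\lambda|)}\|w\nabla^\lambda f\|_p .$$

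   The weight $w(2^{-n}\cdot)$ on $2^n\mathcal D$ satisfies assumption A with the same $K$. Apply theorem 2 to this weight and $v(2^{-n}\cdot)$, and change variables. The derivatives of order $m$ give the lower bound in

$$\sup_{[f]_n\le1}\|f\|_c\asymp\|T_n'\|.\tag{13}$$

   In the upper bound, a derivative of order $|\lambda|<m$ carries an extra factor $2^{-n(m-|\lambda|)}\le1$. Theorem 2 with $v\mathbb 1_{I_n^c}$ in place of $v$ gives

$$\sup_{\|f\|_s\le1}\sum_{|\lambda|\le m}\|v\mathbb 1_{I_n^c}\nabla^\lambda f\|_q\asymp\|T_n''\|.\tag{14}$$

   Fix smooth cutoffs $0\le\chi_n\le1$, equal to one near $\overline{I_n}$ and supported in the interior of $I_{n+1}$, with derivatives bounded uniformly in $n$.

2. **Sufficiency.** Suppose $N_n\to0$. By (13) and (14),

$$\|f\|_c\le CN_n\big([\chi_nf]_n+\|f\|_s\big).\tag{15}$$

   In particular the embedding is bounded. Let $\|f_i\|_s\le1$, and pass to the subsequence of lemma 7. For fixed $n$, expand $[\chi_n(f_i-f_l)]_n$ by Leibniz's rule. As $i,l\to\infty$, every term tends to zero except those containing $\chi_n\nabla^\lambda(f_i-f_l)$ with $|\lambda|=m+k$. These sum to at most 2. So (15) gives $\limsup_{i,l}\|f_i-f_l\|_c\le CN_n$ for every $n$, and the subsequence is Cauchy.

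3. **Necessity.** Suppose the embedding is compact, and let $\varepsilon>0$. As in Ehrling's lemma, there is an $n_0$ such that

$$\|f\|_c\le\varepsilon\|f\|_s+n_0\|wf\mathbb 1_{I_{n_0}}\|_p\qquad(f\in\mathscr F).\tag{16}$$

   Otherwise there are $f_n$ with $\|f_n\|_s=1$, $\|f_n\|_c>\varepsilon$, and $\|wf_n\mathbb 1_{I_n}\|_p\to0$. By lemma 7, along a subsequence $\nabla^\lambda f_n\to0$ almost everywhere for $|\lambda|\le m$. A further subsequence is $\|\cdot\|_c$-Cauchy. Its $\|\cdot\|_c$-norms then tend to zero, a contradiction.

   We have $\|f\|_s\le[f]_n$ and $\|wf\|_p\le2^{-n}[f]_n$. So (16) and (13) give $\|T_n'\|\le C(\varepsilon+n_02^{-n})$. Applying (16) to $(1-\chi_{n_0})f$ and using (14) gives $\|T_n''\|\le C\varepsilon$ for $n>n_0$. Hence $N_n\to0$.

4. **The case $q<p$.** If $N<\infty$, then $N_n\to0$ by dominated convergence, since $\tau<\infty$. Conversely, a compact embedding is bounded, so $N<\infty$ by theorem 2. $\square$

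## D Proofs of the corollaries

*Proof of corollary 1.* The map $f\mapsto(w\nabla^\lambda f)_\lambda$ identifies $\mathscr F$ with a closed subspace of a finite product of $L_p$ spaces. So $\mathscr F$ is reflexive. Every sequence in $\Theta$ therefore has a subsequence converging weakly to a point of $\Theta$. The embedding is compact by theorem 1, so this subsequence converges to the same point in $\|\cdot\|_c$. $\square$

*Proof of corollary 2.* Positive powers preserve assumption A. If $x\in Q$, then $B(x,\ell_Q/2)\subseteq2Q\subseteq B(x,2\sqrt d\,\ell_Q)$. Comparing sums with integrals over dyadic ranges of $r$ gives

$$\Big(\sum_{Q\ni x}\sigma_Q^{p'}\Big)^{1/p'}\asymp\mathcal E_p(x),\qquad p\in\{2,\infty\}.$$

In case (4), the condition in table 1 therefore says that $N<\infty$, and theorem 1 applies.

In cases (1)–(3), lemma 1 shows that the condition says $\|T_n''\|\to0$. This is necessary by theorem 1. For sufficiency we must deduce that $\|T_n'\|\to0$. Fix $n_0$. On $I_{n_0+1}$, $\mu_s$ is bounded away from zero and $\mu_c$ is bounded. By lemma 1, the part of $T_n'$ inside $I_{n_0}$ has norm $O(2^{-n(k-d/2)})$ in case (1), and $O(2^{-nk})$ in cases (2) and (3). The remaining part has norm at most $\|T_{n_0}''\|$. Let $n\to\infty$ and then $n_0\to\infty$. $\square$
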